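\documentclass[12pt, reqno]{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage[mathscr]{euscript}
\usepackage{enumitem}
\setlist[enumerate,1]{label=\arabic*., itemsep=3pt}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=blue]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\vV}{\mathscr V}
\newcommand{\dD}{\mathscr D}
\newcommand{\iI}{\mathscr I}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

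\title[Production Networks without Convexity]{Production Networks without
Convexity: \\ Exact Conditions for Negative Discount \\ Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the Bellman equation for prices in Coasian production chains and in
symmetric networks where exactly one number of suppliers is free of assembly
costs. The in-house cost function need only be nondecreasing, lower
semicontinuous and zero exactly at the origin. We prove that an equilibrium
exists if and only if this function passes an integral test. For chains, the
test is integrability of its logarithm. When the test is passed and the cost
is continuous, we find all initial conditions from which value iteration
converges uniformly to the value function. When the cost is also Lipschitz, we
determine the error of the iteration started at the cost function, up to
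constant factors and a bounded shift of the index. A localized version of Du's
fixed point theorem extends the test and the convergence result, for
continuous costs, to random and unequal suppliers.

\medskip
\noindent {\bf JEL Classification:} C61, C62, D21, L23
\end{abstract}

\maketitle

\section{Introduction}

The division of tasks along a supply chain depends on how the cost of in-house
production varies with the scope of a firm. This relationship is often
nonconvex. Firms pay setup costs, enjoy increasing returns over some ranges,
and add capacity in discrete steps. To predict how production is organized
under such technologies, one needs to know when competitive prices exist and
whether they can be computed.

\citet{knsz}, henceforth KNSZ, showed that prices in models based on
\citet{coase} solve a Bellman equation whose discount factor $\beta$ exceeds
one. Their central result concerns a smooth, strictly convex cost function $c$
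with $c'(0)>0$. It states that the Bellman operator has a unique and globally
attracting fixed point among the continuous functions lying between $c'(0)x$
and $c(x)$. This is Proposition~2.1 of KNSZ, and their Proposition~5.1 is a
version for networks. Both are derived from a general fixed point result,
their Theorem~A.1, which rests on a theorem of \citet{du} for monotone concave
operators.\footnote{Numbering follows the arXiv version of KNSZ.} KNSZ leave
nonconvex costs as an open problem.

There is a limit to what can be obtained from Du's theorem. Whenever it
applies, value iteration converges geometrically. We will see that, once
$c'(0)=0$ is allowed, convergence can be polynomial even for smooth and
strictly convex costs, and that an equilibrium can fail to exist. Our argument
works instead with the mass of tasks that can be passed far upstream at
bounded cost.

We make three contributions. The first is a necessary and sufficient version
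of the result of KNSZ. We allow any nondecreasing, lower semicontinuous cost
that vanishes exactly at the origin. We consider symmetric networks in which
one number of suppliers, $K$, carries no assembly cost. This class includes
the chain, hierarchy, city and multiple supplier models of KNSZ. A nonzero
solution of the Bellman equation, an optimal allocation and a competitive
equilibrium each exist if and only if
\begin{equation*}
    \int_0^1 \ln c(s) \, ds > -\infty \quad (K=1),
    \qquad
    \int_0^1 \Big( \frac{s}{c(s)} \Big)^{\ln K/\ln \beta} ds < \infty
    \quad (K \geq 2).
\end{equation*}
For continuous costs that pass this test, we also find the exact domain of
attraction of the value function. When $K=1$, a nonnegative continuous initial
guess vanishing at the origin belongs to it if and only if it has no other
zero.

The second contribution is a two-sided estimate of the error of value
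iteration started at $c$, for Lipschitz costs that pass the test. It yields
necessary and sufficient conditions for convergence in finite time and for
geometric convergence.

The third is a generalization of the fixed point and convergence claims in
Theorem~A.1 of KNSZ. For operators that satisfy a Blackwell-type bound, we
allow Du's boundary condition to fail on part of the state space, and we show
that convergence on that part is necessary and sufficient for global
stability. We use this result to treat random numbers of suppliers and unequal
shares.

Apart from KNSZ, the closest work is \citet{kns}, who introduced the
production chain model, and \citet{yz}, who proved uniqueness and global
stability with multiple and with random suppliers. Both papers assume strict
convexity and $c'(0)>0$. \citet{fh} study a related model of international
production. KNSZ also discuss convex chains with $c'(0)=0$ through an Euler
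equation. Section~\ref{ss:ex} shows that their existence claim for this case
requires our integral condition.

On the technical side, there are several general theories of dynamic
programming without contractivity, including \citet{bv}, \citet{mm},
\citet{ss} and \citet{psy}. They rely on boundary conditions for concave
operators or on stability of the policy operators, and they do not identify
the cost functions for which a production network has an equilibrium. From
\citet{bertsekas} we borrow the observation that the optimal cost over
terminating policies bounds solutions of the Bellman equation from above. Our
envelope condition uses the sandwich argument of \citet{cs}.

Section~\ref{s:dp} states the dynamic programming results.
Section~\ref{s:app} applies them to competitive equilibria and gives examples.
Section~\ref{s:ext} treats random and unequal suppliers, and
Section~\ref{s:c} concludes. The general fixed point theorem and the proofs
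are in the appendix.

\section{Negative Discounting without Convexity}\label{s:dp}

Normalize the total mass of tasks to one and let $X := [0,1]$. A firm that is
assigned $x \in X$ tasks performs $a$ of them at cost $c(a)$ and divides the
rest equally among $k \in \NN := \{1, 2, \ldots\}$ suppliers. It pays an
assembly cost $g(k)$, and its payments to suppliers are multiplied by $\beta$.
The following assumption is maintained throughout.

\begin{assumption}\label{a:main}
    The constant $\beta$ exceeds one, and
    \begin{enumerate}
        \item $c \colon X \to \RR_+$ is nondecreasing and lower
            semicontinuous, with $c(0)=0$ and $c(s)>0$ for $s>0$;
        \item $g \colon \NN \to [0, \infty]$ has exactly one zero, denoted by
            $K$, and $g(k) \to \infty$ as $k \to \infty$.
    \end{enumerate}
\end{assumption}

The \emph{chain} is the case where $K=1$ and $g=\infty$ elsewhere. It is the
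negative discount program in Section~2 of KNSZ. Their city model has $K=2$ and
$g=\infty$ elsewhere, while their multiple supplier model has $K=1$ and finite
$g$. Fixed costs are allowed, since $c$ can jump at the origin.

A \emph{plan} is a sequence $\sigma = \{(a_t, k_t)\}_{t \geq 0}$ in
$X \times \NN$. Layer $t$ of the plan contains $M_t$ firms, where $M_0 = 1$
and $M_{t+1} = k_t M_t$. The output and cost of the plan are
\begin{equation*}
    Q(\sigma) := \sum_{t \geq 0} M_t a_t
    \quad \text{and} \quad
    J(\sigma) := \sum_{t \geq 0} \beta^t M_t \, [c(a_t) + g(k_t)].
\end{equation*}
The \emph{value function} is
\begin{equation}\label{eq:W}
    W(x) := \inf \{ J(\sigma) : Q(\sigma) = x \} \qquad (x \in X),
\end{equation}
and a plan that attains the infimum is called \emph{optimal at $x$}.

\subsection{The Bellman Operator}

Let $\vV$ be all functions $w \colon X \to \RR_+$ with $w(0)=0$, and let
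$\|\cdot\|$ be the supremum norm. The Bellman operator is
\begin{equation}\label{eq:T}
    (Tw)(x) := \inf_{0 \leq a \leq x, \; k \in \NN}
    \left\{ c(a) + g(k) + \beta k \, w\Big(\frac{x-a}{k}\Big) \right\}.
\end{equation}
It is isotone and satisfies $0 \leq Tw \leq c$ for all $w \in \vV$. The zero
function is always a fixed point.

Set $q := \ln K / \ln \beta$ and $\alpha := 1 + 1/q$, with $\alpha = \infty$
when $K=1$. For $K \geq 2$ we have $K^\alpha = \beta K$. Our integral test is
\begin{equation}\label{eq:H}\tag{H}
    \int_0^1 \ln c(s) \, ds > -\infty \;\text{ if } K=1,
    \qquad
    \int_0^1 \Big( \frac{s}{c(s)} \Big)^{q} ds < \infty
    \;\text{ if } K \geq 2.
\end{equation}
Let $\dD$ be all $w \in \vV$ such that
\begin{equation*}
    \inf_{\delta \leq s \leq 1} w(s) > 0 \text{ for all } \delta \in (0,1]
    \;\text{ if } K=1,
    \qquad
    \lim_{s \downarrow 0} \frac{w(s)}{s^\alpha} = \infty
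    \;\text{ if } K \geq 2.
\end{equation*}
We can now state the main result.

\begin{theorem}\label{t:main}
    The following statements are equivalent:
    \begin{enumerate}[label=\textup{(\alph*)}]
        \item Condition \eqref{eq:H} holds.
        \item $T$ has a nonzero fixed point in $\vV$.
        \item An optimal plan exists at some $x > 0$.
        \item An optimal plan exists at every $x \in X$.
    \end{enumerate}
    If they fail, then $W = 0$ and $\|T^n w\| \to 0$ for all $w \in \vV$. If
    they hold, then
    \begin{enumerate}
        \item $W$ is the unique fixed point of $T$ in $\dD$, and
            $T^n w \to W$ pointwise for all $w \in \dD$.
        \item If $c$ is continuous, then so is $W$ and, for $w \in \vV$,
            \begin{equation*}
                \|T^n w - W\| \to 0 \iff w \in \dD.
            \end{equation*}
    \end{enumerate}
\end{theorem}

If $c$ is convex with $c'(0)>0$, then $s/c(s)$ is bounded, so \eqref{eq:H}
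holds. In that case $\dD$ contains the order interval used by KNSZ.

Condition \eqref{eq:H} says that very small firms are not too efficient. When
it fails, the gains from subdividing tasks outweigh the compounding of
transaction costs, and the good can be made at arbitrarily small cost. For
$K=1$ the condition does not involve $\beta$, so existence does not depend on
the size of the friction. For $K \geq 2$ the number of firms grows
geometrically across layers, and the size of the friction matters.

\subsection{Optimality and Shape}

The next result is the principle of optimality. In its ``if'' direction, the
constraint $Q(\sigma) = x$ is part of the conclusion.

\begin{proposition}\label{p:opt}
    Let \eqref{eq:H} hold. Given a plan $\sigma$ and $x \in X$, set
    \begin{equation}\label{eq:state}
        x_0 = x \quad \text{and} \quad x_{t+1} = (x_t - a_t)/k_t.
    \end{equation}
    Then $\sigma$ is optimal at $x$ if and only if, for every $t$, we have
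    $a_t \leq x_t$ and $(a_t, k_t)$ attains the infimum that defines
    $(TW)(x_t)$.
\end{proposition}

The shape properties found by KNSZ also survive when $c'(0)>0$ is replaced by
\eqref{eq:H}.

\begin{proposition}\label{p:shape}
    Let \eqref{eq:H} hold. If $c$ is strictly increasing, then so is $W$. If
    $c$ is strictly convex and continuously differentiable, and
    $g(k) = \infty$ for $k \neq K$, then the optimal plan at each $x$ is
    unique, and $W$ is strictly convex and continuously differentiable on
    $(0,1)$. In this case $W'(x) = c'(a_0)$, where $a_0$ is the first action
    of the optimal plan at $x$.
\end{proposition}

\subsection{Rates of Convergence}

For $\lambda > 0$ and integers $n \geq 0$, define
\begin{equation}\label{eq:R}
    \rho(\lambda) := \max \{ s \in X : c(s) \leq \lambda s \}
    \quad \text{and} \quad
    R_n := \sum_{t \geq n} K^t \rho(\beta^{-t}).
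\end{equation}
The maximum exists by lower semicontinuity. Thus $\rho(\lambda)$ is the
largest scale at which average cost is at most $\lambda$.
Lemma~\ref{l:test} shows that \eqref{eq:H} is equivalent to $R_0 < \infty$.
The tails of the same series govern the speed of value iteration.

\begin{theorem}\label{t:rate}
    Let \eqref{eq:H} hold and let $c$ be Lipschitz with constant $\Lambda$.
    There exist $C \in (0, \infty)$ and $d \in \NN$ such that, for all
    $n \geq d$,
    \begin{equation}\label{eq:rate}
        C^{-1} R_{n+d} \leq \|T^n c - W\| \leq C R_{n-d},
    \end{equation}
    and, for all $w \in \vV$,
    \begin{equation}\label{eq:ratew}
        \|T^n w - W\| \leq C \max \Big\{ R_{n-d}, \;
        K^n \sup_{s \in X} \, [\Lambda s - \beta^n w(s)] \Big\}.
    \end{equation}
\end{theorem}

\begin{corollary}\label{c:rate}
    Under the conditions of Theorem~\ref{t:rate},
    \begin{enumerate}
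        \item $\|T^n c - W\| = O(\theta^n)$ for some $\theta \in (0,1)$ if
            and only if $c(s) \geq m s^\gamma$ on $X$ for some $m>0$ and
            $\gamma \in (1, \alpha)$.
        \item $T^n c = W$ for some $n$ if and only if $c(s) \geq ms$ on $X$
            for some $m>0$. In that case $T^n w = W$ for every $w \in \vV$
            with $w(s) \geq ms$ on $X$ and every $n \geq 1$ with
            $\beta^n \geq \Lambda/m$.
    \end{enumerate}
\end{corollary}

The last bound can be much smaller than the finite time bound of KNSZ. For a
chain with $c(s) = s + As^2/2$ and large $A$, their bound is $A/(\beta-1)$
iterations, while ours is $\lceil \ln(1+A)/\ln \beta \rceil$.

\section{Application: Coasian Networks}\label{s:app}

\subsection{Set Up}

Suppose that firms take a price function $p \in \vV$ as given, and that
$\beta - 1$ is a proportional transaction cost borne by buyers. We use the
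equilibrium concept of KNSZ, with the requirement that all tasks be completed.

\begin{definition}\label{d:eq}
    Let $\sigma$ be a plan with $Q(\sigma)=1$ and let $\{x_t\}$ be given by
    \eqref{eq:state} with $x=1$. The pair $(p, \sigma)$ is an
    \emph{equilibrium} if
    \begin{enumerate}
        \item $p \leq Tp$, so that no entrant can earn a positive profit, and
        \item $p(x_t) = c(a_t) + g(k_t) + \beta k_t \, p(x_{t+1})$ for all
            $t$, so that firms in the network break even.
    \end{enumerate}
\end{definition}

\subsection{Existence and Firm Boundaries}

Nonconvexity is no obstacle to existence in this model. Only the behavior of
$c$ near the origin matters.

\begin{proposition}\label{p:eq}
    An equilibrium exists if and only if \eqref{eq:H} holds. If $\sigma$ is
    optimal at $1$, then $(W, \sigma)$ is an equilibrium. Conversely, if
    $(p, \sigma)$ is an equilibrium, then $\sigma$ is optimal at $1$ and
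    $p(x_t) = W(x_t)$ for all $t$.
\end{proposition}

Without convexity, $W$ need not be differentiable. Nevertheless, Coase's
equality between the marginal costs of making and buying holds at every
producing layer after the first.

\begin{proposition}\label{p:coase}
    Let $c$ be differentiable on $(0,1)$ and let $(W, \sigma)$ be an
    equilibrium. If $i<t$, $a_i>0$ and $a_t>0$, then $W$ is differentiable at
    $x_t$ and
    \begin{equation*}
        W'(x_t) = c'(a_t) = \beta^{i-t} c'(a_i).
    \end{equation*}
\end{proposition}

\subsection{Examples}\label{ss:ex}

\subsubsection{Setup Costs}

If $c(0+)>0$, then $s/c(s)$ is bounded and \eqref{eq:H} holds. An equilibrium
therefore exists for every $\beta$ and $g$ satisfying
Assumption~\ref{a:main}, whatever the returns to scale.

\subsubsection{Power Costs}

Let $c(s) = s^\gamma$ with $\gamma>1$. Then \eqref{eq:H} holds if and only if
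$\gamma < \alpha$. Since $\rho(\lambda) = \lambda^{1/(\gamma-1)}$ for
$\lambda \leq 1$, Theorem~\ref{t:rate} gives
\begin{equation*}
    \|T^n c - W\| \asymp \big( K \beta^{-1/(\gamma-1)} \big)^n
    \qquad (\gamma < \alpha),
\end{equation*}
where $\asymp$ means that the ratio is bounded away from zero and infinity for
large $n$. For $K=2$, the inequality $\gamma<\alpha$ is the parameter
restriction under which KNSZ solve their city model, so that restriction
cannot be relaxed. For $K=1$ there is no restriction. In particular, our
results cover the networks that KNSZ compute with $c(s) = s^{1.5}$, a cost
function that their Proposition~5.1 excludes.

\subsubsection{Very Efficient Small Firms}

Let $K=1$, fix $\nu>0$ and set
\begin{equation*}
    c(s) = \int_0^s \exp(-u^{-\nu}) \, du.
\end{equation*}
This function is smooth, strictly increasing and strictly convex, with
$c'(0)=0$. For $s>0$ it satisfies
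\begin{equation*}
    \tfrac12 \exp\big(-(2/s)^{\nu}\big) \leq c(s)/s \leq \exp(-s^{-\nu}).
\end{equation*}
Hence $\rho(\beta^{-t}) \asymp t^{-1/\nu}$, and \eqref{eq:H} holds if and only
if $\nu<1$.

If $\nu<1$, then $\|T^n c - W\| \asymp n^{-(1-\nu)/\nu}$. Every polynomial
rate thus occurs. Because Theorem~A.1 of KNSZ implies geometric convergence,
its hypotheses fail on every order interval that contains $c$.

If $\nu \geq 1$, then there is no optimal plan and no equilibrium. It follows
that Propositions~2.3 and~3.1 of KNSZ do not hold for all of the increasing,
strictly convex, continuously differentiable costs admitted in their
Section~3.1.\footnote{Their proof uses finiteness of
$\sum_t (c')^{-1}(\beta^{-t} c'(a_0))$, which fails in this example. Their
applications with power costs are unaffected.}

\section{Extension: Random and Unequal Suppliers}\label{s:ext}

So far, each firm has chosen its number of suppliers with certainty and
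treated them alike. To relax these restrictions, let $(Hw)(y)$ be the cost of
outsourcing $y$ tasks when suppliers charge according to $w$, and set
\begin{equation*}
    (\hat T w)(x) := \min_{0 \leq a \leq x} \{ c(a) + (Hw)(x-a) \}.
\end{equation*}
We write $C(X)$ for the continuous real-valued functions on $X$.

\begin{assumption}\label{a:H}
    The cost function $c$ is continuous. The operator
    $H \colon C(X) \to C(X)$ is isotone and concave, and there are constants
    $\bar\beta, g_0 > 0$ such that
    \begin{enumerate}
        \item $H(w+r) \leq Hw + \bar\beta r$ for all $w \in C(X)$ and all
            constants $r \geq 0$, and
        \item $\min\{\beta w, g_0\} \leq Hw \leq \beta w$ for all nonnegative
            $w \in C(X)$.
    \end{enumerate}
\end{assumption}

Part~2 says that a single supplier is always available, and that any cheaper
arrangement costs at least $g_0$.

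\begin{theorem}\label{t:ext}
    Let Assumption~\ref{a:H} hold. Then $\hat T$ has a nonzero fixed point in
    $\vV \cap C(X)$ if and only if $\int_0^1 \ln c(s) \, ds > -\infty$. In
    that case, exactly one fixed point $\hat W \in \vV \cap C(X)$ is positive
    on $(0,1]$ and, for $w \in \vV \cap C(X)$,
    \begin{equation*}
        \|\hat T^n w - \hat W\| \to 0 \iff w > 0 \text{ on } (0,1].
    \end{equation*}
\end{theorem}

For two examples, let $g$ be finite and strictly increasing, with $g(1)=0$ and
$g(k) \to \infty$. Unequal shares correspond to
\begin{equation*}
    (Hw)(y) = \min \Big\{ g(k) + \beta \sum_{i=1}^k w(y_i) \; : \;
    k \leq \bar k, \; y_i \geq 0, \; \sum_{i=1}^k y_i = y \Big\}.
\end{equation*}
The random supplier model of \citet{yz} corresponds to
\begin{equation*}
    (Hw)(y) = \min_{0 \leq \lambda \leq \bar\lambda}
    \mathbb E_\lambda \, [ g(k) + \beta k \, w(y/k) ],
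\end{equation*}
where $k-1$ is Poisson with mean $\lambda$, and we assume that
$\mathbb E_\lambda \, g(k)$ is finite for all $\lambda$. Since
$g(k) \to \infty$ and $\hat T w \leq c$, large enough bounds $\bar k$ and
$\bar\lambda$ have no effect on $\hat T w$ for $w \in \vV \cap C(X)$. When $c$
is continuous, Assumption~\ref{a:H} holds with $g_0 = g(2)$, and with
$\bar\beta = \beta \bar k$ and $\bar\beta = \beta(1+\bar\lambda)$
respectively. Theorem~\ref{t:ext} therefore removes convexity and
differentiability from the uniqueness and global stability claims in
Theorem~5.1 of \citet{yz}. It also replaces their condition $c'(0)>0$ by one
that is necessary and sufficient.

\section{Conclusion}\label{s:c}

In the networks studied here, dynamic programming recovers competitive
equilibria without convexity of costs. A single series, built from average
costs at small scales, decides whether an equilibrium exists. For Lipschitz
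costs, the tails of that series give the error of value iteration.

Some questions remain. In Section~\ref{s:ext} we characterized price functions
but did not obtain two-sided error estimates. We have also assumed throughout
that all firms have the same technology. It would be useful to find the
corresponding test when costs depend on the stage of production.

\appendix
\section{Appendix}

\subsection{A General Fixed Point Theorem}\label{ss:gen}

\subsubsection{Set Up}

Let $Y$ be a compact metric space and let $S \colon C(Y) \to C(Y)$ be isotone
and concave. Let $\phi \leq \psi$ be elements of $C(Y)$ with
$\phi \leq S\phi$ and $S\psi \leq \psi$, and let
$\iI := \{w \in C(Y) : \phi \leq w \leq \psi\}$. The Bellman operator of any
dynamic program satisfying conditions $A_1$--$A_5$ of KNSZ has these
properties. Their condition $A_5$, which is Du's boundary condition, requires
$S\phi \geq \phi + \epsilon(\psi-\phi)$ on all of $Y$. We allow an exceptional
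set.

\begin{assumption}\label{a:loc}
    There are a set $U \subset Y$ and an $\epsilon \in (0,1)$ such that
    $S\phi \geq \phi + \epsilon(\psi-\phi)$ on $Y \setminus U$. If $U$ is
    nonempty, there are also constants $\kappa, \bar\beta > 0$ such that
    $\psi - \phi \geq \kappa$ on $Y \setminus U$ and
    \begin{equation}\label{eq:black}
        S(w+r) \leq Sw + \bar\beta r
        \quad \text{for all } w \in C(Y) \text{ and constants } r \geq 0.
    \end{equation}
\end{assumption}

The constant $\bar\beta$ can exceed one. Under \eqref{eq:black},
Assumption~\ref{a:loc} holds for every open set $U$ that contains
$\{S\phi = \phi\}$. Indeed, compactness gives a $\kappa>0$ with
$\psi - \phi \geq S\phi - \phi \geq \kappa$ on $Y \setminus U$, and any
$\epsilon \in (0,1)$ with $\epsilon \|\psi-\phi\| \leq \kappa$ will do.

\subsubsection{Result}

Let $e_n := \sup_U (S^n \psi - S^n \phi)$, with $e_n := 0$ if $U$ is empty.

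\begin{theorem}\label{t:loc}
    Under Assumption~\ref{a:loc}, the following statements are equivalent:
    \begin{enumerate}[label=\textup{(\alph*)}]
        \item $e_n \to 0$.
        \item $S$ has a unique fixed point $w^*$ in $\iI$, and
            $\|S^n w - w^*\| \to 0$ for all $w \in \iI$.
    \end{enumerate}
    When they hold, there is a $C<\infty$ such that, for all $w \in \iI$ and
    all $n$,
    \begin{equation}\label{eq:locrate}
        \|S^n w - w^*\| \leq C \Big[ (1-\epsilon)^n
        + \sum_{j=0}^n (1-\epsilon)^{n-j} e_j \Big].
    \end{equation}
\end{theorem}

Taking $U = \emptyset$ gives the fixed point and geometric convergence claims
in Theorem~A.1 of KNSZ. The proof adds an error term to the classical argument
for concave operators of \citet{kras} and \citet{du}.

\begin{proof}
    Clearly (b) implies (a). For the converse, let $u_n := S^n \phi$ and
    $v_n := S^n \psi$, so that
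    $\phi \leq u_n \leq u_{n+1} \leq v_{n+1} \leq v_n \leq \psi$. Define
    \begin{equation*}
        s_0 := 1, \qquad
        s_{n+1} := \min \Big\{ 1, \; (1-\epsilon) s_n
        + \frac{\bar\beta e_n}{\epsilon \kappa} \Big\}.
    \end{equation*}
    Here and below, terms containing $e_n$ are omitted if $U$ is empty. We
    claim that
    \begin{equation}\label{eq:sn}
        v_n - u_n \leq s_n (v_n - \phi) \quad \text{on } Y \setminus U.
    \end{equation}
    This is true for $n=0$. If it is true for $n$, then
    $u_n + e_n \geq (1-s_n) v_n + s_n \phi$ on all of $Y$. Isotonicity,
    concavity and \eqref{eq:black} give
    $u_{n+1} + \bar\beta e_n \geq (1-s_n) v_{n+1} + s_n S\phi$. On
    $Y \setminus U$ we have $S\phi \geq \phi + \epsilon(v_{n+1} - \phi)$, and
    so
    \begin{equation*}
        v_{n+1} - u_{n+1}
        \leq s_n (v_{n+1} - S\phi) + \bar\beta e_n
        \leq (1-\epsilon) s_n (v_{n+1} - \phi) + \bar\beta e_n.
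    \end{equation*}
    If $U$ is nonempty, then
    $v_{n+1} - \phi \geq S\phi - \phi \geq \epsilon\kappa$ on
    $Y \setminus U$. Since also $v_{n+1} - u_{n+1} \leq v_{n+1} - \phi$, we
    obtain \eqref{eq:sn} for $n+1$.

    It follows that $\|v_n - u_n\| \leq \max\{e_n, s_n \|\psi-\phi\|\}$. By
    the recursion for $s_n$, this is bounded by the right side of
    \eqref{eq:locrate} for some $C$, and hence tends to zero under (a). The
    sequences $\{u_n\}$ and $\{v_n\}$ then converge uniformly to a common
    limit $w^* \in \iI$. From $u_{n+1} \leq Sw^* \leq v_{n+1}$ we get
    $Sw^* = w^*$. For any $w \in \iI$, both $S^n w$ and $w^*$ lie between
    $u_n$ and $v_n$, which gives \eqref{eq:locrate} and uniqueness.
\end{proof}

\subsection{Proofs for Section~\ref{s:dp}}

Call layer $t$ \emph{idle} if $(a_t, k_t) = (0, K)$. A plan has \emph{depth at
most $n$} if all layers $t \geq n$ are idle, and \emph{truncating} a plan at
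$n$ means making those layers idle. For $n \geq 1$, let $W_n$ be defined as in
\eqref{eq:W}, using only plans of depth at most $n$. Let $\sigma^t$ be the
plan obtained by deleting the first $t$ layers of $\sigma$. Then
\begin{equation}\label{eq:split}
    Q(\sigma) = a_0 + k_0 Q(\sigma^1), \qquad
    J(\sigma) = c(a_0) + g(k_0) + \beta k_0 J(\sigma^1).
\end{equation}
These identities imply that $TW = W$. By induction, they also give
\begin{equation}\label{eq:Tn}
    (T^n w)(x) = \inf \big\{ J(\sigma) + \beta^n M_n w(s) \big\}
    \qquad (w \in \vV),
\end{equation}
where the infimum is over all plans $\sigma$ of depth at most $n$ and all
$s \geq 0$ with $Q(\sigma) + M_n s = x$. In particular,
\begin{equation}\label{eq:Wn}
    T^n w \leq W_n = T^{n-1} c \leq c \qquad (w \in \vV, \; n \geq 1).
\end{equation}
The equality uses the fact that $k_{n-1} = K$ is optimal when all later layers
are idle.

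If $x \in X$ and $x < Q(\sigma) < \infty$, then multiplying every $a_t$ by
$x/Q(\sigma)$ gives a plan with output $x$ and no greater cost or depth. We
call this \emph{scaling down}. It shows that $W$ and $W_n$ are nondecreasing.

\begin{lemma}\label{l:finite}
    $W_n \downarrow W$ pointwise.
\end{lemma}

\begin{proof}
    Clearly $W \leq W_{n+1} \leq W_n$. Let $Q(\sigma) = x$ and
    $J(\sigma) < \infty$. We must show that $\lim_n W_n(x) \leq J(\sigma)$.
    Since $\inf_{k \neq K} g(k) > 0$, we have $k_t = K$ for all large $t$. If
    $a_t = 0$ for all large $t$, there is nothing to prove. Otherwise, take
    $n$ with $a_n>0$ and $k_t = K$ for $t \geq n$. Insert a second copy of
    layer $n$, moving all later layers one step upstream. The new plan has
    finite output of at least $x + M_n a_n > x$, and its cost is at most
    \begin{equation*}
        J(\sigma) + \beta K \sum_{t \geq n} \beta^t M_t c(a_t).
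    \end{equation*}
    Some truncation of it still has output above $x$ and can be scaled down.
    Since $n$ can be taken arbitrarily large, the claim follows.
\end{proof}

\begin{lemma}\label{l:test}
    Condition \eqref{eq:H} holds if and only if $R_0 < \infty$.
\end{lemma}

\begin{proof}
    Let $\mu(\lambda)$ be the Lebesgue measure of
    $\{s \in X : c(s) \leq \lambda s\}$. Then
    $\mu(\lambda) \leq \rho(\lambda)$. If
    $\rho(\lambda)/\beta \leq s \leq \rho(\lambda)$, then monotonicity gives
    $c(s) \leq \lambda \rho(\lambda) \leq \beta\lambda s$. Hence
    $(1 - 1/\beta) \rho(\lambda) \leq \mu(\beta\lambda)$. It follows that
    $R_0$ is finite if and only if
    \begin{equation*}
        \sum_{t \geq 0} K^t \mu(\beta^{-t})
        = \int_0^1 N \Big( \frac{s}{c(s)} \Big) ds
    \end{equation*}
    is finite, where $N(r)$ is the sum of $K^t$ over all $t \geq 0$ with
    $\beta^t \leq r$. We have $N(r)=0$ for $r<1$. If $K \geq 2$, then
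    $r^q/K \leq N(r) \leq 2r^q$ for $r \geq 1$, which proves the claim. If
    $K=1$, then $N(r) = 1 + \lfloor \ln r / \ln \beta \rfloor$ for
    $r \geq 1$. The claim then follows because $c$ is bounded and
    \begin{equation*}
        \ln^+ \frac{s}{c(s)} \leq \ln^+ \frac{1}{c(s)}
        \leq \ln^+ \frac{s}{c(s)} + \ln \frac1s. \qedhere
    \end{equation*}
\end{proof}

\begin{lemma}\label{l:fail}
    If \eqref{eq:H} fails, then $W_n(1) \to 0$.
\end{lemma}

\begin{proof}
    Fix $j \in \NN$ and set $k_t = K$, $a_t = \rho(\beta^{-t-j})$ and
    $y_t = K^t a_t$. Layer $t$ has output $y_t$ and cost at most
    $\beta^{-j} y_t$. By Lemma~\ref{l:test}, $\sum_t y_t = \infty$. Let $n$
    be the first integer with $\sum_{t<n} y_t \geq 1$. Since $y_0 \leq 1$ and
    $y_{t+1} \leq K y_t$, this sum is at most $1+K$. Truncating at $n$ and
    scaling down, we get $W_n(1) \leq (1+K)\beta^{-j}$. As $j$ is arbitrary
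    and $W_n(1)$ is nonincreasing in $n$, the lemma follows.
\end{proof}

Let $\bar J := c(1)+1$, and let $\Sigma$ be all plans with $Q(\sigma) \leq 1$
and $J(\sigma) \leq \bar J$. Such plans satisfy
$g(k_t) \leq \beta^{-t} \bar J$. By Assumption~\ref{a:main}, the $k_t$ are
therefore uniformly bounded, and they equal $K$ from some layer on that does
not depend on the plan. Thus only finitely many sequences $\{k_t\}$ occur in
$\Sigma$, and there is a $B \geq 1$ such that
\begin{equation}\label{eq:B}
    K^t/B \leq M_t \leq B K^t
    \quad \text{for all } t \geq 0 \text{ and } \sigma \in \Sigma.
\end{equation}
The next lemma shows that, under \eqref{eq:H}, tasks cannot escape upstream.

\begin{lemma}\label{l:tight}
    If \eqref{eq:H} holds, then
    \begin{equation}\label{eq:tight}
        \lim_{n \to \infty} \, \sup_{\sigma \in \Sigma} \,
        \sum_{t \geq n} M_t a_t = 0.
    \end{equation}
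    Moreover, if $\sigma_j \in \Sigma$ and $Q(\sigma_j) \to x$, then there is
    a plan $\sigma$ with $Q(\sigma) = x$ and
    $J(\sigma) \leq \liminf_j J(\sigma_j)$.
\end{lemma}

\begin{proof}
    Fix $\sigma \in \Sigma$ and integers $n \geq i \geq 0$. For each $t$,
    either $a_t \leq \rho(\beta^{i-t})$ or $a_t < \beta^{t-i} c(a_t)$. Using
    \eqref{eq:B} in the first case, we obtain
    \begin{equation*}
        \sum_{t \geq n} M_t a_t \leq B K^i R_{n-i} + \beta^{-i} \bar J.
    \end{equation*}
    Letting $n \to \infty$ and then $i \to \infty$ proves \eqref{eq:tight}.

    For the second claim, pass to a subsequence along which $J(\sigma_j)$
    tends to its lower limit, the sequence $\{k_t\}$ is fixed, and each $a_t$
    converges. Let $\sigma$ be the limit plan. Then $Q(\sigma) = x$ by
    \eqref{eq:tight}. The inequality for $J$ follows from Fatou's lemma and
    lower semicontinuity of $c$.
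\end{proof}

The role of $\dD$ is to ensure that the tasks left over in \eqref{eq:Tn}
vanish in the limit.

\begin{lemma}\label{l:rem}
    Let $w \in \dD$, $\sigma_j \in \Sigma$, $n_j \to \infty$ and
    $s_j \geq 0$. Write $M_{n_j}$ for the number of firms in layer $n_j$ of
    $\sigma_j$. If $M_{n_j} s_j \leq 1$ and
    $\beta^{n_j} M_{n_j} w(s_j) \leq \bar J$ for all $j$, then
    $M_{n_j} s_j \to 0$.
\end{lemma}

\begin{proof}
    By \eqref{eq:B}, it suffices to show that $K^{n_j} s_j \to 0$. If $K=1$,
    then $w(s_j) \to 0$, and $w \in \dD$ forces $s_j \to 0$. If $K \geq 2$,
    then $s_j \leq B K^{-n_j} \to 0$ and, whenever $s_j>0$,
    \begin{equation*}
        (K^{n_j} s_j)^\alpha \, \frac{w(s_j)}{s_j^\alpha}
        = (\beta K)^{n_j} w(s_j) \leq B \bar J.
    \end{equation*}
    The claim follows because $w(s)/s^\alpha \to \infty$ as $s \downarrow 0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
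    Suppose first that \eqref{eq:H} fails. By \eqref{eq:Wn} and
    Lemma~\ref{l:fail}, we have $\|T^n w\| \leq W_n(1) \to 0$ for all
    $w \in \vV$. Hence zero is the only fixed point, and $W=0$. Every plan
    with positive output has positive cost, so no plan is optimal at any
    $x>0$. Thus (b), (c) and (d) all fail. For the rest of the proof, suppose
    that \eqref{eq:H} holds.

    \textbf{Existence.} Since $W \leq c$, a minimizing sequence for $W(x)$
    can be chosen in $\Sigma$. Lemma~\ref{l:tight} then gives an optimal
    plan. Hence $W>0$ on $(0,1]$, and (b), (c) and (d) all hold.

    \textbf{$W$ belongs to $\dD$.} For $K=1$ this follows from positivity and
    monotonicity. Let $K \geq 2$ and suppose instead that
    $W(s_j) \leq A s_j^\alpha$ for some constant $A$ and some positive
    sequence $s_j \to 0$. Fix $y \in (0,1]$ with $A y^\alpha \leq \bar J$.
    For large $j$, choose $n_j$ with $y/K < K^{n_j} s_j \leq y$, and place
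    $n_j$ idle layers in front of an optimal plan at $s_j$. The resulting
    plan has output $K^{n_j} s_j$ and cost
    $(\beta K)^{n_j} W(s_j) \leq A y^\alpha$, so it lies in $\Sigma$. Its
    layers $t \geq n_j$ produce more than $y/K$. Since $n_j \to \infty$, this
    contradicts \eqref{eq:tight}.

    \textbf{Pointwise convergence.} Fix $w \in \dD$. We claim that
    \begin{equation}\label{eq:liminf}
        n_j \to \infty \text{ and } z_j \to x \text{ in } X
        \quad \implies \quad
        \liminf_j \, (T^{n_j} w)(z_j) \geq W(x).
    \end{equation}
    By \eqref{eq:Tn}, we can choose $\sigma_j$ and $s_j$ with
    $Q(\sigma_j) + M_{n_j} s_j = z_j$ and
    \begin{equation*}
        J(\sigma_j) + \beta^{n_j} M_{n_j} w(s_j)
        \leq (T^{n_j} w)(z_j) + 1/j \leq \bar J.
    \end{equation*}
    Then $\sigma_j \in \Sigma$, and Lemma~\ref{l:rem} gives
    $Q(\sigma_j) \to x$. Lemma~\ref{l:tight} now yields
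    $W(x) \leq \liminf_j J(\sigma_j)$, which proves \eqref{eq:liminf}. Since
    also $T^n w \leq W_n \downarrow W$, we have $T^n w \to W$ pointwise. In
    particular, $W$ is the only fixed point in $\dD$.

    \textbf{Uniform convergence.} Let $c$ be continuous, with modulus of
    continuity $\omega$. For $x \leq x'$ in $X$, adding $x'-x$ tasks to layer
    $0$ shows that $0 \leq W(x') - W(x) \leq \omega(x'-x)$, and similarly for
    $W_n$. These functions are therefore continuous, and $W_n \to W$
    uniformly by Dini's theorem. Hence
    $\limsup_n \sup_X (T^n w - W) \leq 0$. If $w \in \dD$ and convergence
    were not uniform, there would be $\delta>0$, $n_j \to \infty$ and
    $z_j \to x$ with $(T^{n_j} w)(z_j) \leq W(z_j) - \delta$. This
    contradicts \eqref{eq:liminf} and continuity of $W$.

    \textbf{Necessity of $w \in \dD$.} Suppose that $w \in \vV$ and
    $\|T^n w - W\| \to 0$. Using only idle layers in \eqref{eq:Tn} gives
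    \begin{equation}\label{eq:idle}
        (T^n w)(x) \leq (\beta K)^n w(x/K^n).
    \end{equation}
    Let $K=1$ and $\delta \in (0,1]$. Choosing $n$ with
    $\|T^n w - W\| \leq W(\delta)/2$, we get
    $w \geq \beta^{-n} W(\delta)/2 > 0$ on $[\delta, 1]$. Now let $K \geq 2$
    and fix $y \in (0,1]$. For $0 < s \leq y$, choose $n$ such that
    $x := K^n s$ lies in $(y/K, y]$. By \eqref{eq:idle},
    $w(s)/s^\alpha \geq (T^n w)(x)/x^\alpha$. As $s \downarrow 0$ we have
    $n \to \infty$, and so
    \begin{equation*}
        \liminf_{s \downarrow 0} \frac{w(s)}{s^\alpha}
        \geq \inf_{0 < x \leq y} \frac{W(x)}{x^\alpha}.
    \end{equation*}
    Since $W \in \dD$, the right side tends to infinity as $y \downarrow 0$.
    In both cases $w \in \dD$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:opt}]
    If $\sigma$ is optimal at $x$, then \eqref{eq:split} and induction show
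    that $\sigma^t$ is optimal at $x_t$ for every $t$. Hence $a_t \leq x_t$
    and
    \begin{equation}\label{eq:greedy}
        W(x_t) = c(a_t) + g(k_t) + \beta k_t W(x_{t+1})
        \quad \text{for all } t.
    \end{equation}
    Since $W = TW$, this is the stated condition. Conversely, suppose that
    $a_t \leq x_t$ for all $t$ and that \eqref{eq:greedy} holds. Let
    $\sigma_n$ be the truncation of $\sigma$ at $n$. Iteration gives
    \begin{equation*}
        W(x) = J(\sigma_n) + \beta^n M_n W(x_n)
        \quad \text{and} \quad
        x = Q(\sigma_n) + M_n x_n.
    \end{equation*}
    Thus $\sigma_n \in \Sigma$ and $J(\sigma) \leq W(x)$. Since $W \in \dD$,
    Lemma~\ref{l:rem} gives $M_n x_n \to 0$, so $Q(\sigma) = x$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:shape}]
    If $c$ is strictly increasing, then scaling down an optimal plan strictly
    reduces its cost, so $W$ is strictly increasing. Under the remaining
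    hypotheses, plans of finite cost have $k_t = K$ for all $t$. On these
    plans, $Q$ is linear and $J$ is strictly convex in $\{a_t\}$. Since
    optimal plans exist, they are unique and $W$ is strictly convex.

    Let $\sigma$ be optimal at $x \in (0,1)$. If $a_0 = 0$, then $a_t>0$ for
    some $t \geq 1$. Moving tasks from layer $t$ to layer $0$ would change
    the cost at the rate $c'(0) - \beta^t c'(a_t) < 0$, which contradicts
    optimality. Hence $0 < a_0 < 1$, and
    $W(x+h) \leq W(x) + c(a_0+h) - c(a_0)$ for small $|h|$. As in \citet{bs},
    it follows that $c'(a_0)$ is the only subgradient of $W$ at $x$. Thus $W$
    is differentiable on $(0,1)$, and its derivative is continuous by
    convexity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rate}]
    Let $\Delta_n := \|W_n - W\|$, so that $\|T^n c - W\| = \Delta_{n+1}$.

    \textbf{Upper bound.} Choose $i \in \NN$ with $\beta^i \geq \Lambda$. Let
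    $\sigma$ be optimal at $x$, so that $\sigma \in \Sigma$. For $t \geq 1$,
    moving all tasks of layer $t$ to layer $0$ raises the cost by at most
    $M_t [\Lambda a_t - \beta^t c(a_t)]$. By optimality this quantity is
    nonnegative, and so $a_t \leq \rho(\beta^{i-t})$. For $n \geq i$, the
    layers $t \geq n$ therefore produce at most $B K^i R_{n-i}$ in total.
    Moving these tasks to layer $0$ and truncating at $n$ gives
    \begin{equation}\label{eq:up}
        \Delta_n \leq \Lambda B K^i R_{n-i} \qquad (n \geq i).
    \end{equation}

    \textbf{Lower bound.} Choose $j \in \NN$ with $R_j \leq 1$ and
    $4 B^2 \beta^{-j} \leq W(1)$. Fix $n \geq 1$ and set
    $h := B^{-1} K^{-j} R_{n+j} \leq 1$. We claim that
    \begin{equation}\label{eq:low}
        \Delta_n \geq W(1) h / 4.
    \end{equation}
    We can assume that $h>0$. Let $\sigma \in \Sigma$ have depth at most $n$
    and output $x$. Fill its idle layers $t \geq n$ by setting
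    $a_t = \rho(\beta^{-t-j})$. By \eqref{eq:B}, output rises by an amount
    between $h$ and $B^2 h$. Since $\beta^t c(a_t) \leq \beta^{-j} a_t$ on
    these layers, cost rises by at most $\beta^{-j} B^2 h$. Scaling down and
    letting $J(\sigma)$ approach $W_n(x)$, we obtain
    \begin{equation*}
        W(\min\{x+h, 1\}) \leq W(x) + \Delta_n + \beta^{-j} B^2 h
        \qquad (x \in X).
    \end{equation*}
    Sum this inequality over $x = 0, h, \ldots, (L-1)h$, where
    $L := \lceil 1/h \rceil \leq 2/h$. The result is
    \begin{equation*}
        W(1) \leq 2\Delta_n/h + 2 B^2 \beta^{-j} \leq 2\Delta_n/h + W(1)/2,
    \end{equation*}
    which proves \eqref{eq:low}. Since $R_n$ is nonincreasing, \eqref{eq:up}
    and \eqref{eq:low} give \eqref{eq:rate} with $d = \max\{i, j+1\}$.

    \textbf{General initial conditions.} By \eqref{eq:Wn},
    $T^n w - W \leq \Delta_n$. In the other direction, let $(\sigma, s)$ be
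    feasible in \eqref{eq:Tn}, with $n \geq 1$. Assigning the remaining
    $M_n s$ tasks to layer $0$ gives
    \begin{equation}\label{eq:left}
        W(x) \leq J(\sigma) + \Lambda M_n s
        = J(\sigma) + \beta^n M_n w(s) + M_n [\Lambda s - \beta^n w(s)].
    \end{equation}
    The infimum in \eqref{eq:Tn} can be restricted to $\sigma \in \Sigma$,
    and the supremum in \eqref{eq:ratew} is nonnegative. Hence
    $W - T^n w \leq B K^n \sup_s [\Lambda s - \beta^n w(s)]$, and
    \eqref{eq:ratew} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:rate}]
    By \eqref{eq:rate}, convergence is geometric if and only if
    $K^t \rho(\beta^{-t}) = O(\theta^t)$ for some $\theta \in (0,1)$. Since
    $K = \beta^q$ and $\rho$ is nondecreasing and bounded, this holds if and
    only if there are $A>0$ and $r>q$ with $\rho(\lambda) \leq A \lambda^r$
    for all $\lambda>0$. Given such a bound, taking $\lambda = c(s)/s$ yields
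    $s \leq A (c(s)/s)^r$. Hence $c(s) \geq A^{-1/r} s^{1+1/r}$, where
    $1 < 1+1/r < \alpha$. Conversely, $c(s) \geq m s^\gamma$ implies
    $\rho(\lambda) \leq (\lambda/m)^{1/(\gamma-1)}$, and $1/(\gamma-1) > q$
    when $1<\gamma<\alpha$. This proves part~1.

    If $T^n c = W$ for some $n$, then the same is true for all larger $n$. By
    \eqref{eq:rate}, $\rho(\beta^{-t}) = 0$ for some $t$, and so
    $c(s) \geq \beta^{-t} s$ on $X$. Conversely, suppose that $c(s) \geq ms$
    and $w(s) \geq ms$ on $X$, and let $n \geq 1$ satisfy
    $\beta^n m \geq \Lambda$. Then \eqref{eq:left} gives $W \leq T^n w$. In
    any plan with output in $X$, moving the tasks of layers $t \geq n$ to
    layer $0$ and truncating at $n$ does not raise the cost. Hence
    $T^n w \leq W_n \leq W$.
\end{proof}

\subsection{Proofs for Section~\ref{s:app}}

\begin{proof}[Proof of Proposition~\ref{p:eq}]
    If $\sigma$ is optimal at $1$, then \eqref{eq:H} holds by
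    Theorem~\ref{t:main}, and $(W, \sigma)$ is an equilibrium by $W = TW$ and
    \eqref{eq:greedy}. Conversely, let $(p, \sigma)$ be an equilibrium.
    Part~1 of Definition~\ref{d:eq} and \eqref{eq:Wn} give
    $p \leq T^n p \leq W_n$, so $p \leq W$ by Lemma~\ref{l:finite}. Iterating
    part~2 and using $p \geq 0$ gives $p(x_t) \geq J(\sigma^t)$. Since
    $Q(\sigma^t) = x_t$, we have
    \begin{equation*}
        W(x_t) \geq p(x_t) \geq J(\sigma^t) \geq W(x_t)
        \quad \text{for all } t.
    \end{equation*}
    Hence $p(x_t) = W(x_t)$, and $\sigma$ is optimal at $1$. The existence
    claim now follows from Theorem~\ref{t:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:coase}]
    By Proposition~\ref{p:eq}, $\sigma$ is optimal at $1$, and so $\sigma^t$
    is optimal at $x_t$. Since layers $i$ and $t$ both produce, the numbers
    $a_i$, $a_t$ and $x_t$ lie in $(0,1)$. For small $|h|$, we claim that
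    \begin{equation*}
        \beta^{i-t} \frac{M_i}{M_t}
        \Big[ c(a_i) - c\Big(a_i - \frac{M_t}{M_i} h\Big) \Big]
        \leq W(x_t+h) - W(x_t)
        \leq c(a_t+h) - c(a_t).
    \end{equation*}
    The upper bound comes from adding $h$ to the first action of $\sigma^t$.
    For the lower bound, replace $a_i$ by $a_i - M_t h/M_i$ and replace
    $\sigma^t$ by an optimal plan at $x_t+h$. This leaves the output of
    $\sigma$ unchanged, so it cannot reduce the cost. Both bounds vanish at
    $h=0$ and are differentiable there, with derivatives
    $\beta^{i-t} c'(a_i)$ and $c'(a_t)$. These derivatives must coincide, and
    the middle term then has the same derivative.
\end{proof}

\subsection{Proofs for Section~\ref{s:ext}}

\begin{proof}[Proof of Theorem~\ref{t:ext}]
    By Assumption~\ref{a:H} and Berge's theorem, $\hat T$ is an isotone
    concave self-map on $C(X)$ that satisfies \eqref{eq:black}. Let $T$ and
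    $W$ now denote the Bellman operator and value function of the chain with
    the same $c$ and $\beta$. On $\vV \cap C(X)$ we have
    $0 \leq \hat T w \leq Tw \leq c$, and hence $\hat T^n w \leq T^n w$. If
    $\int_0^1 \ln c(s) \, ds = -\infty$, Theorem~\ref{t:main} therefore shows
    that zero is the only fixed point of $\hat T$ in this set.

    Suppose that the integral is finite, and let $w \in \vV \cap C(X)$ be
    positive on $(0,1]$. Each $T^n w$ is continuous. It is also positive on
    $(0,1]$, by induction, because the infimum in \eqref{eq:T} is attained.
    By Theorem~\ref{t:main}, $T^n w \to W$ uniformly, so the family
    $\{T^n w\}$ is equicontinuous. It follows that
    $u := \inf_{n \geq 0} T^n w$ is continuous and positive on $(0,1]$, with
    $u \leq \min\{w, c\}$. Exchanging infima gives
    $Tu = \inf_{n \geq 1} T^n w \geq u$.

    Choose $\theta \in (0,1)$ with $\beta \theta c(1) \leq g_0$, and set
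    $\phi := \theta u$ and $\psi := c$. Then $H\phi = \beta\phi$, and so
    \begin{equation*}
        (\hat T \phi)(x) = \min_{0 \leq a \leq x}
        \big\{ (1-\theta) c(a) + \theta [c(a) + \beta u(x-a)] \big\}.
    \end{equation*}
    Let $x>0$. If the minimum is attained at some $a>0$, it exceeds
    $\theta (Tu)(x) \geq \phi(x)$. If it is attained at $a=0$, it equals
    $\beta \phi(x) > \phi(x)$. Thus $\hat T \phi \geq \phi$, with equality
    only at the origin.

    Choose $\delta \in (0,1)$ with $\beta c(\delta) \leq g_0$ and let
    $U := [0, \delta)$. By the remark following Assumption~\ref{a:loc}, that
    assumption holds for $S = \hat T$. If $v \in C(X)$ and
    $0 \leq v \leq c$, then $Hv = \beta v$ on $U$, and hence $\hat T v = Tv$
    on $U$. Since the values of $Tv$ on $U$ depend only on those of $v$ on
    $U$, induction gives $\hat T^n v = T^n v$ on $U$ for all $n$. Both $\phi$
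    and $\psi$ belong to $\dD$, so Theorem~\ref{t:main} yields $e_n \to 0$.

    By Theorem~\ref{t:loc}, $\hat T$ has a fixed point $\hat W$ between
    $\phi$ and $c$ that attracts all continuous functions in that interval.
    It is positive on $(0,1]$, and it does not depend on $w$ because
    $\hat W = \lim_n \hat T^n c$. Since $\phi \leq \hat T w \leq c$, we have
    $\|\hat T^n w - \hat W\| \to 0$. This also proves that $\hat W$ is the
    only fixed point in $\vV \cap C(X)$ that is positive on $(0,1]$. Finally,
    if $w \in \vV \cap C(X)$ vanishes at some $x>0$, then
    $(\hat T^n w)(x) \leq \beta^n w(x) = 0$ for all $n$, so $\hat T^n w$ does
    not converge to $\hat W$.
\end{proof}

\end{document}
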